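# Instance-Optimal Private Optimization in Every Metric Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors in the sample size, how well each individual Lipschitz function can be minimized under differential privacy. The answer is the fixed point of an equation in the packing numbers of the function's sublevel sets. One $\varepsilon$-differentially private mechanism attains it for all objectives simultaneously, in any metric space, without convexity or any knowledge of growth. Matching lower bounds hold near every objective, even against $(\varepsilon,\delta)$-private mechanisms. We also obtain the corresponding characterization of pure private stochastic convex optimization in every norm. The main tool is a data-dependent base measure for the exponential mechanism, which replaces the ambient dimension by the entropy of the unknown near-optimal set. The results are information-theoretic: the mechanism is not computationally efficient.

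## 1 Introduction

In stochastic optimization we are given losses $F(\cdot;s)$ on a domain $\mathcal X$ and a sample $\mathcal S=(S_1,\dots,S_n)$ drawn i.i.d. from $P$, and we wish to solve

$$\underset{x\in\mathcal X}{\text{minimize}}\quad f(x):=\mathbb E_{S\sim P}[F(x;S)]. \tag{1}$$

For $L$-Lipschitz losses on a $d$-dimensional domain of diameter $D$, $\varepsilon$-differential privacy costs about $LDd/(n\varepsilon)$ in the worst case [6]. Many objectives are easier. Asi, Levy and Duchi [1] study convex functions on Euclidean space that grow like $\|x-x^\star\|_2^\kappa$. They attain the privacy cost $(d/n\varepsilon)^{\kappa/(\kappa-1)}$ without knowing $\kappa>1$. They close by asking about $\kappa=1$, and about adaptivity that does not depend on a list of function classes chosen in advance.

We answer the second question, and the answer to the first follows. Let $K_f(\Delta)$ be the set of $\Delta$-optimal points, and let $M(K,r)$ be the packing number of $K$ at scale $r$. We show that the difficulty of (1) is the largest solution $\Delta$ of

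$$\Delta=L\,\sup_{r>0}\;r\left(\sqrt{\frac{\log M(K_f(\Delta),r)}{n}}+\frac{\log M(K_f(\Delta),r)}{n\varepsilon}\right). \tag{2}$$

The right side is the error of privately selecting among $r$-separated near-optimal points. Thus, up to logarithms, selection at a single scale is the only obstruction to private optimization.

A growth condition records only the diameter of $K_f(\Delta)$, whereas (2) also uses its shape. For a quadratic with eigenvalues $\lambda_1\le\dots\le\lambda_d$, the privacy cost in [1] is $(L/n\varepsilon)^2d^2/\lambda_1$. Ours is $(L/n\varepsilon)^2\max_k k^2/\lambda_k$, which can be smaller by a factor $d^2$.

If the sublevel sets were public, we could run the exponential mechanism on their nets. They depend on the data, however, and a fixed $r$-net of $\mathbb R^d$ has $2^{\Omega(d)}$ points within distance $3r$ of any single point. The usual analysis therefore pays for the full dimension at every scale. In Section 3 we construct a measure that behaves like a small net of the near-optimal set and changes little between neighboring datasets. It yields an adaptive mechanism for empirical risk minimization.

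Section 4 gives population guarantees and examples. For convex losses, the first term of (2) improves to a Rademacher complexity of linear functions. Section 5 shows that each term is necessary near every objective.

### 1.1 Related work

Worst-case rates for private convex optimization are studied in [6, 12], for general norms in [13], and for heavy-tailed losses under pure privacy in [17]. Talwar, Thakurta and Zhang [22] exploit the geometry of a known constraint set. Faster rates are known under growth [1, 21], interpolation [3] and Kurdyka–Łojasiewicz conditions [19]. Each of these results concerns a prescribed class of functions.

The closest instance-dependent results are the following. The inverse sensitivity mechanism of Asi and Duchi [2] is nearly instance-optimal in one dimension, while its analyses in $\mathbb R^d$ [1, 4] pay for the ambient dimension. The large margin mechanism [11] adapts to the number of near-optimal candidates in a finite set, under approximate privacy and without metric structure. Without privacy, Zhu, Chatterjee, Duchi and Lafferty [23] define a local minimax complexity and adapt to it in one dimension. Covering numbers of near-optimal sets also define the zooming dimension of Lipschitz bandits [15]. We know of no earlier private mechanism that adapts to them.

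Our outer loop uses localization, as in [1, 6, 12]. The envelope in our construction is related to the extension argument of Borgs, Chayes, Smith and Zadik [8] and to Shtarkov's maximum likelihood measure [20]. Passing from local to global entropy goes back to Le Cam [16]. The convex population bound uses the nonnegative Bregman decomposition of Carmon, Livni and Yehudayoff [10]. The lower bounds use standard packing [14], Assouad and Fano arguments [5].

## 2 Preliminaries

**Notation.** $(\mathcal X,\rho)$ is a compact metric space of diameter at most $D$. A set is *$r$-separated* if its pairwise distances are at least $r$, and $M(K,r)$ is the largest size of an $r$-separated subset of $K$. Every point of $K$ is at distance less than $r$ from a maximal such subset. We write $\mathrm{Lip}(g)$ for the Lipschitz constant of $g$ and $f_{\mathcal S}=\frac1n\sum_iF(\cdot;S_i)$ for the empirical loss. For a function $g$ on a compact domain, set

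$$\mathcal E_g(x)=g(x)-\min g,\qquad K_g(\Delta)=\{x:\mathcal E_g(x)\le\Delta\}.$$

The letters $c,C$ denote positive numerical constants. Throughout, $\varepsilon\in(0,1]$ and $\beta\in(0,1/2)$.

**Assumptions.** Each $F(\cdot;s)$ is $L$-Lipschitz, and each $F(x;\cdot)$ is integrable.

**Assumption 1 (dimension).** For some $d\ge1$, every closed ball of radius $2r$ contains at most $5^d$ points that are $r$-separated.

This holds for subsets of any $d$-dimensional normed space. It holds for any finite space with $d=\max\{1,\log|\mathcal X|\}$, and any compact space can be replaced by a finite net. It implies

$$M(K,r)\le5^dM(K,2r). \tag{3}$$

In the *convex case*, $\mathcal X$ is a convex subset of a $d$-dimensional normed space, $\rho$ is the norm distance, and all losses are convex.

**The modulus of an objective.** Define

$$h_1(K)=\sup_{r>0}r\log M(K,r),\qquad h_2(K)=\sup_{r>0}r\sqrt{\log M(K,r)}.$$

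Both are finite by (3), and both are at least $\operatorname{diam}(K)\log2$. In the convex case, with independent uniform signs $\xi_i$, define also

$$\mathrm{Rad}_n(K)=\sup_{\|g_1\|_*,\dots,\|g_n\|_*\le1}\ \mathbb E\sup_{x\in K}\frac1n\sum_{i=1}^n\xi_i\langle g_i,x\rangle .$$

Taking all $g_i$ equal and applying Khintchine's inequality gives $\mathrm{Rad}_n(K)\ge\operatorname{diam}(K)/\sqrt{8n}$. In Euclidean space, $\mathrm{Rad}_n(K)\le\operatorname{diam}(K)/\sqrt n$.

For a bounded, nonnegative set function $\phi$ that is monotone under inclusion, the *modulus* of $f$ is

$$\omega_f(\phi)=\sup\{\Delta\ge0:\phi(K_f(\Delta))\ge\Delta\}.$$

Writing $\omega=\omega_f(\phi)$, monotonicity gives

$$\phi(K_f(\omega))=\omega,\qquad \phi(K_f(\ell))<\ell\quad\text{for all }\ell>\omega. \tag{4}$$

**Differential privacy.** A mechanism $\mathsf A$ is $(\varepsilon,\delta)$-DP if $\Pr(\mathsf A(\mathcal S)\in O)\le e^\varepsilon\Pr(\mathsf A(\mathcal S')\in O)+\delta$ for all events $O$ and all datasets differing in one record. When $\delta=0$ we say $\varepsilon$-DP. Privacy parameters add under adaptive composition. Neighboring datasets satisfy $\mathrm{Lip}(f_{\mathcal S}-f_{\mathcal S'})\le2L/n$.

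## 3 Adaptive rates through a private prior for $\varepsilon$-DP

Fix an integer $J\ge1$, the number of bits of precision. For a sufficiently large numerical constant $C_0$, set

$$H=4dJ,\qquad \Lambda=C_0\big(\log^3H+\log(J/\beta)\big),\qquad \sigma=\frac{12(J+2)\Lambda L}{n\varepsilon}. \tag{5}$$

When $J=O(\log n)$, $\sigma$ equals $L/(n\varepsilon)$ up to logarithmic factors.

**Theorem 1.** *Algorithm 2 is $\varepsilon$-DP. For every dataset $\mathcal S$, with probability at least $1-\beta$ its output satisfies*

$$\mathcal E_{f_{\mathcal S}}(\hat x)\le2\max\big\{\omega_{f_{\mathcal S}}(3\sigma h_1),\ 2^{-J}LD\big\}.$$

We describe the two parts of the mechanism here and give the proofs in Appendix A.

### 3.1 A stable prior on the location of the minimizer

Fix a finite set $B\subset\mathcal X$ with $|B|\le e^H$ and $\operatorname{diam}(B)\le2R$. For each $g:B\to\mathbb R$, let $\theta(g)$ be its first minimizer in a fixed ordering of $B$. For an integer $q\ge1$, call $g$ *$q$-regular* if

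$$h_1(K_g(\ell))\le\ell/\sigma\quad\text{for all }\ell\ge q\sigma R.$$

Let $\mathcal G_q$ be the set of $q$-regular functions. It does not depend on the data. It is nonempty, because it contains all large multiples of $\rho(\cdot,x)$ for $x\in B$.

> **Algorithm 1: Prior refinement.** Input: $B$, $R$, $q$. The algorithm defines a measure on $B$ for every $f:B\to\mathbb R$.
>
> 1. Set $T=\lceil\log_2\log_2H\rceil$, $b=R/(4T)$ and $k_i=(25T)^2H^{2^{-i}}q$.
> 2. Set $\bar m=\lceil\log_2(25T\sqrt H)\rceil$, $\Lambda_0=0$ and $\Lambda_{i+1}=4\Lambda_i+8(\bar m+1)$.
> 3. Let $\mu^0_f$ be the uniform distribution on $B$.
> 4. For $i=0,\dots,T-1$, define probability distributions $Q^i_{g,x}$ and measures $\mu_f^{i+1}$ by
> $$Q^i_{g,x}(y)\propto\mu^i_g(y)\exp\Big(-2k_i\big(\rho(x,y)/b-i\big)_+\Big),$$
> $$\mu^{i+1}_f(y)=2e^{-k_{i+1}}\sup_{g\in\mathcal G_q}e^{-\Lambda_{i+1}\mathrm{Lip}(f-g)/\sigma}\,Q^i_{g,\theta(g)}(y).$$
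> 5. Return $\mu^{(q)}_f=\mu^T_f$.

We remove the parameter $q$ by mixing:

$$\pi_f=\tfrac12\mathrm{Unif}(B)+\sum_{1\le q\le H}2^{-q-1}\mu_f^{(q)}.$$

**Proposition 1.** *For all $f,g:B\to\mathbb R$ we have $\pi_f(B)\le1$ and, pointwise, $\pi_f\le e^{\Lambda\,\mathrm{Lip}(f-g)/\sigma}\pi_g$. If $f$ is $q$-regular, then*

$$\pi_f\{y:\rho(y,\theta(f))\le R/4\}\ge\exp\big(-\min\{2H,\,1252\,T^2q\}\big).$$

*Sketch of the proof.* Each round guesses a regular function $g$, concentrates the current prior near its minimizer, and discounts the guess by its distance from $f$. Taking the supremum over guesses makes the result stable. The work is to bound its total mass.

Restricting to regular guesses is what makes this possible. The minimizers of regular functions within distance $\tau$ of $f$ have entropy about $qR/r+(\tau/\sigma)\log(R/r)$ at scale $r$, and the discount absorbs the second term. Rounding a minimizer by $r$ costs about $Tk_ir/R$ in the exponent. Optimizing $r$ replaces $k_i$ by about $T\sqrt{k_iq}$. Each round worsens stability by a constant factor, but only about $\log\log H$ rounds are needed. $\square$

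### 3.2 Localization

> **Algorithm 2: Localization with private priors.** Input: $\mathcal S$, $\varepsilon$, $\beta$, $J$.
>
> 1. Let $B_0$ be a fixed maximal $2^{-J}D$-separated subset of $\mathcal X$.
> 2. For $j=0,\dots,J+1$, with $R_j=2^{-j}D$:
>    - Let $\pi$ be the prior of Proposition 1 for $B_j$, $R_j$ and the restriction of $f_{\mathcal S}$ to $B_j$.
>    - For $y\in B_j$, set $u_j(y)=\min\{f_{\mathcal S}(x):x\in B_j,\ \rho(x,y)\le R_j/4\}-\min_{B_j}f_{\mathcal S}$.
>    - Draw $y_j\in B_j$ with probability proportional to $\pi(y)\exp\big(-\Lambda u_j(y)/(\sigma R_j)\big)$.
>    - Set $B_{j+1}=\{x\in B_j:\rho(x,y_j)\le R_j/2\}$.
> 3. Return the single point $\hat x$ of $B_{J+2}$.

Each stage is an exponential mechanism [18]. By (3), $|B_0|\le5^{dJ}\le e^H$. Moreover $\operatorname{diam}(B_j)\le2R_j$, so Proposition 1 applies at every stage and $B_{J+2}=\{y_{J+1}\}$.

## 4 Optimal rates for the population loss

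### 4.1 Lipschitz and convex losses

The same mechanism solves (1). Proofs for this section are in Appendix B.

**Theorem 2.** *Let $a=CL\big(\log(2d)+\sqrt{\log(J/\beta)}\big)/\sqrt n$. For every $P$, with probability at least $1-2\beta$, Algorithm 2 satisfies*

$$\mathcal E_f(\hat x)\le4\max\big\{\omega_f(ah_2),\ \omega_f(6\sigma h_1),\ 2^{-J}LD\big\}.$$

**Theorem 3.** *In the convex case, for any norm and every $P$, with probability at least $1-2\beta$,*

$$\mathcal E_f(\hat x)\le4\max\Big\{\omega_f\big(CL\sqrt{\log(1/\beta)}\,\mathrm{Rad}_n\big),\ \omega_f(6\sigma h_1),\ 2^{-J}LD\Big\}.$$

### 4.2 Growth conditions and other examples

The mechanism is told none of the structure in the following examples.

**Proposition 2.** *Let $s>0$.*

*(a) In a $d$-dimensional normed space, suppose $\mathcal E_f(x)\ge\frac\lambda\kappa\operatorname{dist}(x,\mathcal M)^\kappa$ for a compact set $\mathcal M$. If $\kappa>1$, then*

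$$\omega_f(sh_1)\le\max\big\{8s\,h_1(\mathcal M),\ e\,\lambda^{-\frac1{\kappa-1}}(16sd)^{\frac\kappa{\kappa-1}}\big\}.$$

*If $\kappa=1$ and $\lambda\ge16sd$, then $\omega_f(sh_1)\le8s\,h_1(\mathcal M)$.*

*(b) In Euclidean space, suppose $\mathcal E_f(x)\ge\frac12(x-x^\star)^\top A(x-x^\star)$, where $A$ is symmetric with eigenvalues $0<\lambda_1\le\dots\le\lambda_d$. Then $\omega_f(sh_1)\le Cs^2\max_kk^2/\lambda_k$.*

*(c) On unit vectors modulo sign, with $\rho(x,x')=\min_\pm\|x\pm x'\|_2$, let $f(x)=-x^\top\Sigma x$. Let $\gamma_k$ be the gap between the largest and the $(k+1)$st largest eigenvalue of the symmetric matrix $\Sigma$. Then $\omega_f(sh_1)\le C\max_{k<d}\min\{sk,\ s^2k^2/\gamma_k\}$.*

When $\mathcal M$ is a point, $h_1(\mathcal M)=0$. Part (a) then recovers the pure privacy rate of [1], now in every norm and without convexity. For $\kappa=1$, the privacy modulus vanishes as long as $96\sigma d\le\lambda$. Taking the largest $J$ for which this holds, Theorem 3 gives excess loss

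$$4LD\exp\big(-\widetilde\Omega(n\varepsilon\lambda/(Ld))\big) \tag{6}$$

in the Euclidean convex case, once $n\ge CL^2\log(1/\beta)/\lambda^2$. This is the exponentially small privacy cost asked about in [1]. Part (c) is a nonconvex example, principal component analysis, where the error adapts to the entire spectrum.

## 5 Lower bounds

We identify a record with its loss function, and consider mechanisms that accept all $L$-Lipschitz losses, or all convex ones in the convex case. We assume $n\varepsilon\ge8d$ in this section. Proofs are in Appendix C.

A mechanism can be exact on one objective by ignoring its input, so a lower bound must allow perturbations. We permit only perturbations that do not make the problem harder. Say that $g$ is *no harder than $f$ above level $\Delta$* if

$$K_g(\ell)\subset K_f(C\ell)\quad\text{for all }\ell\ge\Delta. \tag{7}$$

By (4), this implies $\omega_g(\phi)\le\max\{\Delta,\omega_f(C\phi)\}$ for every $\phi$. Our upper bounds for $f$ therefore carry over to $g$, with different constants.

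Say that a mechanism *fails at level $\Delta$ near $P$* if there is a mixture $P'=(1-p)P+pQ$ with two properties. Its objective is no harder than $f$ above level $\Delta$, and on $n$ draws from $P'$ the mechanism has excess loss at least $\Delta$ with probability at least $c$.

### 5.1 Lower bounds for pure privacy

**Theorem 4.** *For every $P$, every $\varepsilon$-DP mechanism fails at level $\omega_f\big(\frac{cL}{n\varepsilon}h_1\big)$ near $P$. One can take $p\le8d/(n\varepsilon)$ and $Q$ a point mass at a loss $L\rho(\cdot,z)$. In particular, the bound holds within the convex case.*

The factor $J$ in (5) is needed. On a unit ball, mixing the zero loss with weight $\lambda/L\le1$ on $L\|\cdot-z\|$ gives the objective $\lambda\|\cdot-z\|$. Its modulus $\omega_f(sh_1)$ is zero for $s\le\lambda/(16d)$. The ball has $2^{Jd}$ points that are $2^{-J}$-separated. By Lemma 5 below, error less than $\lambda2^{-J-1}$ with probability $7/8$ for every $z$ requires $n\varepsilon\lambda/L\ge cJd$. So the exponent in (6) is also optimal up to logarithms.

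### 5.2 Lower bounds for approximate privacy

For Lipschitz losses, allowing $\delta>0$ does not change the local complexity.

**Theorem 5.** *Let $\delta\le\varepsilon/10$. For every $P$, every $(\varepsilon,\delta)$-DP mechanism for Lipschitz losses fails at level $\omega_f\big(\frac{cL}{n\varepsilon}h_1\big)$ near $P$, with $p\le8d/(n\varepsilon)$.*

Theorems 4 and 5 also hold for the empirical loss. There $f=f_{\mathcal S}$ for an arbitrary dataset of size $n$, and the hard instance appends at most $8d/\varepsilon$ records to $\mathcal S$. This matches Theorem 1.

### 5.3 Lower bounds without privacy

**Theorem 6.** *Fix any $P$ and any mechanism, private or not.*

*(a) For Lipschitz losses, it fails at level $\omega_f(cLh_2/\sqrt n)$ near $P$.*

*(b) In the convex case, it fails at level $\omega_f(cL\,\mathrm{Rad}_n)$ near $P$, with $Q$ supported on convex losses.*

Theorems 5 and 6(a) match Theorem 2, and Theorems 4 and 6(b) match Theorem 3. In both cases the bounds differ only by logarithmic factors inside the modulus and by the precision term $2^{-J}LD$.

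## Discussion

The packing numbers of the sublevel sets determine the local cost of pure privacy, with or without convexity. Several questions remain. Our mechanism takes suprema over functions on an exponentially large net, and we make no claim about running time. We do not know whether the factor $\log^3H$ can be removed. For convex losses under approximate privacy, $h_1$ is not the right quantity, as the $\sqrt d$ rates of [1] show. Finally, the lower bounds allow arbitrary Lipschitz or convex records, so a mechanism designed for a narrower family of losses may do better.

## References

[1] H. Asi, D. Levy, J. Duchi. Adapting to function difficulty and growth conditions in private optimization. NeurIPS, 2021.

[2] H. Asi, J. Duchi. Near instance-optimality in differential privacy. arXiv:2005.10630.

[3] H. Asi, K. Chadha, G. Cheng, J. Duchi. Private optimization in the interpolation regime: faster rates and hardness results. ICML, 2022.

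[4] H. Asi, J. Ullman, L. Zakynthinou. From robustness to privacy and back. ICML, 2023.

[5] J. Acharya, Z. Sun, H. Zhang. Differentially private Assouad, Fano, and Le Cam. ALT, 2021.

[6] R. Bassily, A. Smith, A. Thakurta. Private empirical risk minimization: efficient algorithms and tight error bounds. FOCS, 2014.

[7] D. Bertsekas. Stochastic optimization problems with nondifferentiable cost functionals. J. Optim. Theory Appl., 1973.

[8] C. Borgs, J. Chayes, A. Smith, I. Zadik. Private algorithms can always be extended. arXiv:1810.12518.

[9] B. Carl. Entropy numbers, s-numbers, and eigenvalue problems. J. Funct. Anal., 1981.

[10] D. Carmon, R. Livni, A. Yehudayoff. The sample complexity of ERMs in stochastic convex optimization. arXiv:2311.05398.

[11] K. Chaudhuri, D. Hsu, S. Song. The large margin mechanism for differentially private maximization. NeurIPS, 2014.

[12] V. Feldman, T. Koren, K. Talwar. Private stochastic convex optimization: optimal rates in linear time. STOC, 2020.

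[13] S. Gopi, Y. T. Lee, D. Liu, R. Shen, K. Tian. Private convex optimization in general norms. SODA, 2023.

[14] M. Hardt, K. Talwar. On the geometry of differential privacy. STOC, 2010.

[15] R. Kleinberg, A. Slivkins, E. Upfal. Multi-armed bandits in metric spaces. STOC, 2008.

[16] L. Le Cam. Convergence of estimates under dimensionality restrictions. Ann. Statist., 1973.

[17] A. Lowy. Optimal rates for pure $\varepsilon$-differentially private stochastic convex optimization with heavy tails. arXiv:2604.06492.

[18] F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS, 2007.

[19] M. Menart, E. Ullah, R. Arora, R. Bassily, C. Guzmán. Differentially private non-convex optimization under the KL condition with optimal rates. ALT, 2024.

[20] Y. Shtarkov. Universal sequential coding of single messages. Probl. Inf. Transm., 1987.

[21] J. Su, L. Hu, D. Wang. Faster rates of private stochastic convex optimization. ALT, 2022.

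[22] K. Talwar, A. Thakurta, L. Zhang. Private empirical risk minimization beyond the worst case: the effect of the constraint set geometry. arXiv:1411.5417.

[23] Y. Zhu, S. Chatterjee, J. Duchi, J. Lafferty. Local minimax complexity of stochastic convex optimization. NeurIPS, 2016.

## A Proofs for Section 3

### A.1 Proof of Proposition 1

We first count the minimizers of regular functions near an arbitrary function.

**Lemma 1.** *Let $f:B\to\mathbb R$, let $\tau>0$, and let $\Theta=\{\theta(g):g\in\mathcal G_q,\ \mathrm{Lip}(f-g)\le\tau\}$. For every integer $m\ge0$, the set $\Theta$ is covered by at most*

$$\exp\big(2^{m+1}q+4(m+1)\tau/\sigma\big)$$

*balls of radius $2^{-m}R$ with centers in $\Theta$.*

*Proof.* Take $x=\theta(g)$ and $x'=\theta(g')$ in $\Theta$. Since $x'$ minimizes $g'$ and $\mathrm{Lip}(g-g')\le2\tau$,

$$g(x')-g(x)\le g'(x')-g'(x)+2\tau\rho(x,x')\le2\tau\rho(x,x').$$

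Hence the points of $\Theta$ within distance $2r$ of $x$ lie in $K_g(q\sigma R+4\tau r)$. Since $g$ is regular, an $r$-separated subset of these points has logarithmic size at most $qR/r+4\tau/\sigma$. A maximal such subset covers them by balls of radius $r$ centered in $\Theta$.

Start from one ball of radius $2R$ and apply this refinement for $r=R,R/2,\dots,2^{-m}R$. The logarithm of the final number of balls is at most $\sum_{l=0}^m(2^lq+4\tau/\sigma)$. $\square$

**Lemma 2.** *For $i=0,\dots,T$, the measures $\mu_f^i$ are strictly positive and satisfy:*

1. *$\mu^i_f\le e^{\Lambda_i\mathrm{Lip}(f-g)/\sigma}\mu^i_g$ for all $f,g$;*
2. *$\mu^i_g\{y:\rho(y,\theta(g))\le ib\}\ge e^{-k_i}$ for all $g\in\mathcal G_q$;*
3. *$\mu^i_f(B)\le1$ for all $f$.*

*Proof.* For $i=0$ the claims hold because $k_0\ge H\ge\log|B|$. Assume them for $i$. Positivity passes to $i+1$ because $\mathcal G_q$ is nonempty.

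*Property 1.* This follows from the triangle inequality for $\mathrm{Lip}$, applied inside the supremum.

*Property 2.* Let $g\in\mathcal G_q$. By property 2 at step $i$, the normalizing constant of $Q^i_{g,\theta(g)}$ is at least $e^{-k_i}$. By property 3, the points farther than $(i+1)b$ from $\theta(g)$ have total unnormalized weight at most $e^{-2k_i}$. Their probability is thus at most $e^{-k_i}\le1/2$. The claim follows from $\mu^{i+1}_g\ge2e^{-k_{i+1}}Q^i_{g,\theta(g)}$.

*Property 3.* Comparing numerators and normalizing constants, and using property 1 at step $i$, we have for all $f,g,x,x'$ that

$$Q^i_{g,x}\le\exp\Big(\frac{2\Lambda_i\mathrm{Lip}(f-g)}\sigma+\frac{4k_i\rho(x,x')}b\Big)\,Q^i_{f,x'}. \tag{8}$$

Let $m=\lceil\log_2\sqrt{k_i/q}\,\rceil$, so that $0\le m\le\bar m$. Fix $f$, and split $\mathcal G_q$ into the shells

$$\mathcal G_{q,t}=\{g\in\mathcal G_q:\ t-1\le\Lambda_{i+1}\mathrm{Lip}(f-g)/\sigma<t\},\qquad t=1,2,\dots$$

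By Lemma 1, the minimizers of functions in $\mathcal G_{q,t}$ lie within distance $2^{-m}R$ of a set $N_t\subset B$ with

$$\log|N_t|\le2^{m+1}q+4(m+1)t/\Lambda_{i+1}.$$

Since $b=R/(4T)$, inequality (8) gives, for every $g\in\mathcal G_{q,t}$,

$$Q^i_{g,\theta(g)}\le\exp\big(2\Lambda_it/\Lambda_{i+1}+16Tk_i2^{-m}\big)\sum_{x'\in N_t}Q^i_{f,x'}.$$

The right side does not depend on $g$, and each $Q^i_{f,x'}$ has mass one. Our parameters satisfy

$$2\Lambda_i+4(m+1)\le\tfrac12\Lambda_{i+1},\qquad 16Tk_i2^{-m}+2^{m+1}q\le(16T+4)\sqrt{k_iq}.$$

Bounding the supremum over shells by their sum, we obtain

$$\mu^{i+1}_f(B)\le2\exp\big(-k_{i+1}+(16T+4)\sqrt{k_iq}\big)\sum_{t\ge1}e^{-(t-1)+t/2}.$$

The series is less than $5$. Since $k_{i+1}=25T\sqrt{k_iq}$, the exponent is at most $-5$. The total mass is therefore at most $10e^{-5}<1$. $\square$

We now prove the proposition. Since $4^T\le4\log_2^2H$ and $\bar m\le C\log H$, we have $\Lambda_T\le3(\bar m+1)4^T\le\Lambda$ for large $C_0$. The bounds on mass and stability pass to the mixture $\pi_f$.

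For the last claim, note that $Tb=R/4$, and that $k_T\le1250T^2q$ because $H^{2^{-T}}\le2$. The uniform component gives the ball mass at least $e^{-H}/2\ge e^{-2H}$, which suffices when $q>H$. When $q\le H$, component $q$ also gives it mass at least $2^{-q-1}e^{-1250T^2q}\ge e^{-1252T^2q}$. $\square$

### A.2 Proof of Theorem 1

**Privacy.** Fix the earlier outputs, and hence $B_j$. Let $\eta=2L/n$. Between neighboring datasets, $\pi(y)$ changes by a factor of at most $e^{\Lambda\eta/\sigma}$. The difference of the two empirical losses oscillates by at most $2R_j\eta$ on $B_j$, so $u_j(y)$ changes by at most $2R_j\eta$.

Each weight therefore changes by a factor of at most $e^{3\Lambda\eta/\sigma}$. Each probability changes by a factor of at most $e^{6\Lambda\eta/\sigma}=e^{\varepsilon/(J+2)}$. Composing the $J+2$ stages gives $\varepsilon$-DP.

**Utility.** Write $f=f_{\mathcal S}$ and $\Delta=\max\{\omega_f(3\sigma h_1),2^{-J}LD\}$. By (4),

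$$h_1(K_f(\ell))\le\ell/(3\sigma)\quad\text{for all }\ell\ge\Delta. \tag{9}$$

Let $x^\circ$ minimize $f$ on $B_0$, so that $\mathcal E_f(x^\circ)\le\Delta$. We maintain the invariant

$$\min_{B_j}\mathcal E_f\le2\Delta. \tag{10}$$

Suppose it holds at stage $j$. For $\ell\ge\Delta$, the $\ell$-optimal set of $f|_{B_j}$ lies in $K_f(3\ell)$. By (9), $f|_{B_j}$ is $q_j$-regular with $q_j=\lceil\Delta/(\sigma R_j)\rceil$.

Put $\bar k_j=\min\{2H,1252T^2q_j\}$ and $\chi=\log((J+2)/\beta)$. By Proposition 1, the set $\{u_j=0\}$ has prior mass at least $e^{-\bar k_j}$, and the total prior mass is at most one. So with conditional probability at least $1-e^{-\chi}$,

$$u_j(y_j)\le\sigma R_j(\bar k_j+\chi)/\Lambda. \tag{11}$$

By a union bound, it suffices to show that (11) at stages $0,\dots,j$ implies (10) at stage $j+1$.

*Stages with $\sigma R_j\ge4\Delta$.* These come first, and we show that they retain $x^\circ$. Suppose $x^\circ\in B_j$. Here $q_j=1$, so (11) gives $u_j(y_j)\le\sigma R_j/4$ for large $C_0$. Thus some $x$ within distance $R_j/4$ of $y_j$ has $\mathcal E_f(x)\le\Delta+\sigma R_j/4\le\sigma R_j/2$. By (9),

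$$\rho(x,x^\circ)\le\operatorname{diam}K_f(\sigma R_j/2)\le\frac{R_j}{6\log2}<\frac{R_j}4 .$$

Hence $x^\circ\in B_{j+1}$.

*Stages with $\sigma R_j<4\Delta$.* The point attaining the first minimum in the definition of $u_j(y_j)$ belongs to $B_{j+1}$. So $\min_{B_{j+1}}f\le\min_{B_j}f+u_j(y_j)$, and it remains to sum (11) over these stages.

We have $\sum_j\sigma R_j\le8\Delta$. At most $\log_2H+3$ of the stages have $\sigma R_j\ge\Delta/H$, and each of them has $\sigma R_j\bar k_j\le1252T^2\cdot5\Delta$. The others contribute at most $2H\cdot2\Delta/H$ to $\sum_j\sigma R_j\bar k_j$. The total increase is therefore at most

$$\frac\Delta\Lambda\Big(6260\,T^2(\log_2H+3)+4+8\chi\Big)\le\Delta$$

for large $C_0$. This proves (10) up to $j=J+2$, where it reads $\mathcal E_f(\hat x)\le2\Delta$. $\square$

## B Proofs for Section 4

Let $x^\star$ minimize the population loss $f$. Both theorems use the following two lemmas.

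**Lemma 3.** *Let $\Delta\ge\max\{\omega_f(6\sigma h_1),2^{-J}LD\}$. Suppose the sample satisfies*

$$f_{\mathcal S}(x)-f_{\mathcal S}(x^\star)\ge\tfrac12\mathcal E_f(x)\quad\text{whenever }\mathcal E_f(x)\ge\Delta. \tag{12}$$

*Then $\mathcal E_f(\hat x)\le4\Delta$ with probability at least $1-\beta$.*

*Proof.* By (12), $K_{f_{\mathcal S}}(\ell)\subset K_f(2\ell)$ for all $\ell\ge\Delta/2$. For $\ell>\Delta/2$, (4) then gives $3\sigma h_1(K_{f_{\mathcal S}}(\ell))<\ell$. So $\omega_{f_{\mathcal S}}(3\sigma h_1)\le\Delta/2$, and Theorem 1 gives $\hat x\in K_{f_{\mathcal S}}(2\Delta)\subset K_f(4\Delta)$. $\square$

For a compact set $K\ni x^\star$ with more than one point, let $r_j=2^{-j}\operatorname{diam}(K)$. Let $N_0=\{x^\star\}$, and for $j\ge1$ let $N_j$ be a maximal $r_j$-separated subset of $K$. Link each point of $N_j$ to a parent in $N_{j-1}$ at distance at most $2r_j$. The union of the $N_j$ is dense in $K$.

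**Lemma 4.** *Let $j_0=\lceil\log_2d\rceil$. For $\nu\in\{1,2\}$ and all $j\ge1$,*

$$r_j(\log|N_j|)^{1/\nu}\le Ch_\nu(K)\min\{1,2^{-(j-j_0)/2}\}.$$

*Proof.* For $j\le j_0$ this follows from the definition of $h_\nu$. For $j>j_0$, (3) gives $\log|N_j|\le\log M(K,r_{j_0})+2d(j-j_0)$. Since $r_{j_0}d\le\operatorname{diam}(K)\le h_\nu(K)/\log2$, the left side is at most $2^{-(j-j_0)}(1+3(j-j_0))h_\nu(K)$. $\square$

### B.1 Proof of Theorem 2

Let $\Delta$ be the maximum in the theorem. Fix $\ell=2^i\Delta$ with $0\le i\le J$, and let $K=K_f(\ell)$. Along a link at level $j$, each loss changes by at most $2Lr_j$.

Put $t_j=\log|N_j|+j+\log(CJ/\beta)$. By Hoeffding's inequality and a union bound, with probability at least $1-\beta/(J+1)$, for every $j$ the function $f_{\mathcal S}-f$ changes by at most $CLr_j\sqrt{t_j/n}$ along each link at level $j$. Summing over levels with Lemma 4, and then using (4),

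$$\sup_{x\in K}\big|(f_{\mathcal S}-f)(x)-(f_{\mathcal S}-f)(x^\star)\big|\le\tfrac14a\,h_2(K)\le\tfrac14\ell .$$

With probability at least $1-\beta$ this holds for all $i$. Since $2^J\Delta\ge LD$, every $x$ with $\mathcal E_f(x)\ge\Delta$ lies in one of these sets with $\ell\le2\mathcal E_f(x)$. This gives (12), and Lemma 3 concludes the proof. $\square$

### B.2 Proof of Theorem 3

Let $\Delta$ be the maximum in the theorem and let $K=K_f(\Delta)$. Extend the losses to convex $L$-Lipschitz functions on the whole space. The subdifferential of $f$ is the expectation of the subdifferentials of the losses [7]. Optimality of $x^\star$ therefore gives a measurable choice $g(s)\in\partial F(x^\star;s)$ with $\|g(s)\|_*\le L$ and $\langle\mathbb Eg,x-x^\star\rangle\ge0$ on $\mathcal X$. Following [10], define

$$V(x;s)=F(x;s)-F(x^\star;s)-\langle g(s),x-x^\star\rangle .$$

This function is nonnegative and $2L$-Lipschitz, it vanishes at $x^\star$, and $\mathbb EV(x;S)\le\Delta$ on $K$. With $P_n$ the empirical measure,

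$$f_{\mathcal S}(x)-f_{\mathcal S}(x^\star)=\mathcal E_f(x)+\langle(P_n-P)g,x-x^\star\rangle+(P_n-P)V(x;\cdot).$$

*The linear term.* By symmetrization and McDiarmid's inequality, with probability at least $1-\beta/2$,

$$\sup_{x\in K}\langle(P-P_n)g,x-x^\star\rangle\le2L\,\mathrm{Rad}_n(K)+L\operatorname{diam}(K)\sqrt{2\log(2/\beta)/n}.$$

Since $\operatorname{diam}(K)\le\sqrt{8n}\,\mathrm{Rad}_n(K)$, this is at most $\Delta/4$ by (4).

*The nonnegative term.* Let $\zeta$ be the increment of $V(\cdot;S)$ along a link at level $j$. Then $|\zeta|\le4Lr_j$. Nonnegativity of $V$ gives $\mathbb E|\zeta|\le2\Delta$, and hence $\mathbb E\zeta^2\le8Lr_j\Delta$.

Put $t_j=\log|N_j|+j+\log(C/\beta)$. By Bernstein's inequality, a union bound and Lemma 4, with probability at least $1-\beta/2$,

$$\sup_{x\in K}|(P_n-P)V(x;\cdot)|\le C\sum_{j\ge1}\Big(\sqrt{\frac{L\Delta r_jt_j}n}+\frac{Lr_jt_j}n\Big)\le C\big(\sqrt{\Gamma\Delta}+\Gamma\big),$$

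where $\Gamma=\frac Lnh_1(K)\big(\log^2(2d)+\log(1/\beta)\big)$. Since $h_1(K)\le\Delta/(6\sigma)$ and $\varepsilon\le1$, (5) gives $\Gamma\le C\Delta/C_0$. For large $C_0$ the supremum is at most $\Delta/4$.

Thus $f_{\mathcal S}(x)-f_{\mathcal S}(x^\star)\ge\Delta/2$ whenever $\mathcal E_f(x)=\Delta$. To cover higher levels, apply the same two estimates to $K_f(\ell)$ for $\ell=2^i\Delta$, $i\ge1$.

For the linear term, convexity gives $K_f(\ell)-x^\star\subset2^i(K-x^\star)$, so the event above already bounds it by $\ell/4$. For the nonnegative term, $h_1(K_f(\ell))\le\ell/(6\sigma)$ by (4). A union bound over $0\le i\le J$ replaces $\log(1/\beta)$ in $\Gamma$ by $\log((J+1)/\beta)$, which (5) also absorbs.

So with probability at least $1-\beta$, we have $f_{\mathcal S}(x)-f_{\mathcal S}(x^\star)\ge\mathcal E_f(x)-\ell/4-\ell/4$ on each $K_f(\ell)$. Enlarging the two numerical constants replaces each $\ell/4$ by $\ell/8$. Every $x$ with $\mathcal E_f(x)\ge\Delta$ lies in some $K_f(\ell)$ with $\ell\le2\mathcal E_f(x)$, so (12) holds. Lemma 3 concludes the proof. $\square$

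### B.3 Proof of Proposition 2

We use three facts.

- In a normed space, adding two $r$-nets gives $M(K+K',4r)\le M(K,r)M(K',r)$. Hence $h_1(K+K')\le4h_1(K)+4h_1(K')$.
- A ball of radius $t$ has $M\le(1+2t/r)^d$, and hence $h_1\le2dt$.
- By Carl's inequality [9], a Euclidean ellipsoid with semiaxes $a_1\ge a_2\ge\cdots$ can be covered by $2^{l-1}$ balls of radius $Cl^{-1}\max_kka_k$, for every $l\ge1$. Hence it has $h_1\le C\max_kka_k$.

Write $\Delta=\omega_f(sh_1)$, so that $\Delta=s\,h_1(K_f(\Delta))$.

(a) The set $K_f(\Delta)$ lies within distance $(\kappa\Delta/\lambda)^{1/\kappa}$ of $\mathcal M$. So $\Delta\le4s\,h_1(\mathcal M)+8sd(\kappa\Delta/\lambda)^{1/\kappa}$. Solve for $\Delta$, using $\kappa^{1/(\kappa-1)}\le e$.

(b) The set $K_f(\Delta)$ lies in an ellipsoid with semiaxes $\sqrt{2\Delta/\lambda_k}$. So $\Delta\le Cs\max_kk\sqrt{\Delta/\lambda_k}$.

(c) In an eigenbasis, write $x=(x_1,z)$ with $x_1\ge0$, so that $\mathcal E_f(x)=\sum_k\gamma_kz_k^2$. Put $a_k=\min\{1,\sqrt{\Delta/\gamma_k}\}$, with $a_k=1$ if $\gamma_k=0$. On $K_f(\Delta)$, the vector $z$ lies in the ellipsoid with semiaxes $\sqrt2a_k$, and $x_1\in[1-a_1,1]$. Since $\rho$ is at most the Euclidean distance, $\Delta\le Cs\max_kka_k$. Solve for $\Delta$ at the maximizing $k$. $\square$

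## C Proofs for Section 5

In each proof, $\Delta$ is the level in the statement and $K=K_f(\Delta)$. We may assume $\Delta>0$. To verify (7), it suffices to show

$$\mathcal E_g\ge\tfrac13\mathcal E_f-C\Delta. \tag{13}$$

For $\nu\in\{1,2\}$ we can choose $r$, with $M=M(K,r)\ge2$, such that

$$\tfrac34h_\nu(K)\le r(\log M)^{1/\nu}\le h_\nu(K),\qquad\log M\le5d. \tag{14}$$

Indeed, the first inequality implies $\log M(K,2r)\le\frac23\log M$, and then (3) gives $\log M\le3d\log5$. Let $x_1,\dots,x_M\in K$ be $r$-separated.

The bumps $\varphi_i(x)=(r/2-\rho(x,x_i))_+$ are positive on disjoint sets. If $\varphi_i(x)>0$ and $\varphi_j(x')>0$ with $i\ne j$, then $\varphi_i(x)+\varphi_j(x')\le\rho(x,x')$. So every combination of bumps with coefficients in $[-1,1]$ is $1$-Lipschitz.

### C.1 Proof of Theorem 4

**Lemma 5.** *Let $P_i=(1-p)P+pQ_i$ for $i=1,\dots,M$, where $M\ge2$ and $np\varepsilon\le\frac1{16}\log M$. Let $O_1,\dots,O_M$ be disjoint. If $\mathsf A$ is $\varepsilon$-DP, then $P_i^n(\mathsf A\in O_i)<7/8$ for some $i$.*

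*Proof.* Suppose not. Couple samples from $P_1$ and $P_i$ so that they differ in at most $\mathrm{Bin}(n,p)$ records. This number exceeds $8np$ with probability at most $1/8$. Group privacy gives $P_1^n(\mathsf A\in O_i)\ge\frac34e^{-8np\varepsilon}\ge\frac34M^{-1/2}$. Summing over $i$ gives $1\ge\frac34\sqrt2$, which is false. $\square$

Use (14) with $\nu=1$. Let $Q_i$ be the point mass at $L\rho(\cdot,x_i)$, and let $p=\log M/(16n\varepsilon)\le1/2$. Comparing the objective $f_i=(1-p)f+pL\rho(\cdot,x_i)$ with its value at $x_i$ gives

$$\mathcal E_{f_i}(x)\ge(1-p)(\mathcal E_f(x)-\Delta)+pL\rho(x,x_i).$$

This proves (13). It also shows that $\mathcal E_{f_i}(x)\le\Delta$ forces $\rho(x,x_i)\le2\Delta/(pL)$. By (4) and (14), $\Delta\le\frac43cLr\log M/(n\varepsilon)$, so this radius is less than $r/2$ for small $c$. The sets $O_i=K_{f_i}(\Delta)$ are therefore disjoint, and Lemma 5 applies.

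For the empirical version, append $m=\lceil\log M/(16\varepsilon)\rceil$ copies of $L\rho(\cdot,x_i)$. The objective has the same form, with $p=m/(n+m)\in[\log M/(32n\varepsilon),1/2]$, so the sets $O_i$ are again disjoint. Success with probability $7/8$ on every dataset would give, by group privacy, $1\ge\frac78\big(1+(M-1)e^{-1}M^{-1/16}\big)$. This is false for $M\ge2$. $\square$

### C.2 Proof of Theorem 5

Use (14) with $\nu=1$, and let $k=\lfloor\log_2M\rfloor\le8d$. Index $2^k$ of the points by $v\in\{0,1\}^k$. For $j\le k$ and $\alpha\in\{0,1\}$, define the loss $F_{j,\alpha}=-L\sum_{v:v_j=\alpha}\varphi_v$.

For $w\in\{0,1\}^k$, let $Q_w$ be uniform on $\{F_{j,w_j}\}_{j\le k}$, and take $p=k/(4n\varepsilon)\le1/2$. With $d_{\rm H}$ the Hamming distance, the objective is

$$f_w=(1-p)f-\frac{pL}k\sum_v\big(k-d_{\rm H}(v,w)\big)\varphi_v .$$

By (4) and (14), $pLr$ is within numerical factors of $\Delta/c$. Since $\mathcal E_{f_w}\ge(1-p)\mathcal E_f-pLr/2$, (13) holds.

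Let $\hat v$ index the bump that is positive at the output $\hat x$, and choose it arbitrarily if there is none. Comparing with $x_w$ gives

$$\mathcal E_{f_w}(\hat x)\ge\frac{pLr}{2k}\,d_{\rm H}(\hat v,w)-\Delta .$$

Changing one record changes the law of the output by at most $1-e^{-\varepsilon}+\delta\le1.1\varepsilon$ in total variation. Under the natural coupling, flipping one bit of $w$ changes $np/k=1/(4\varepsilon)$ records in expectation. So it changes the law of the output by at most $3/4$.

For uniform $w$, each bit of $\hat v$ is therefore wrong with probability at least $1/8$. It follows that $d_{\rm H}(\hat v,w)\ge k/16$ with probability at least $1/16$, and the same holds for some fixed $w$. On this event the excess loss is at least $pLr/32-\Delta$, which is at least $\Delta$ for small $c$.

For the empirical version, append $m_0=\lceil1/(4\varepsilon)\rceil$ copies of each $F_{j,w_j}$. Then $p\le1/2$ and $p\in[k/(8n\varepsilon),k/(n\varepsilon)]$. One bit changes the law of the output by at most $m_0(1-e^{-\varepsilon}+\delta)\le3/4$. The rest of the argument is unchanged. $\square$

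### C.3 Proof of Theorem 6

**Part (a).** Use (14) with $\nu=2$, and put $\vartheta=\sqrt{\log M/(4n)}\le1$. Let $Q_0$ be the law of $-L\sum_j\xi_j\varphi_j$ for independent uniform signs $\xi_j$. Let $Q_i$ be the same, except that $\mathbb E\xi_i=\vartheta$. Set $P_i=(P+Q_i)/2$, whose objective for $i\ge1$ is $f_i=(f-\vartheta L\varphi_i)/2$.

By (4) and (14), $\vartheta Lr/4\in[3\Delta/(32c),\Delta/(8c)]$. This gives (13). It also shows that, for small $c$, every point outside $O_i=\{\varphi_i>0\}$ has excess loss at least $\vartheta Lr/4-\Delta/2\ge\Delta$.

We have $D_{\rm KL}(P_i^n\|P_0^n)\le n\vartheta^2/2=\frac18\log M$. Let $\bar p$ be the average of $P_i^n(\mathsf A\in O_i)$ over $i\ge1$, and let $\mathsf h$ be the binary entropy. Fano's inequality gives $\bar p\log M-\mathsf h(\bar p)\le\frac18\log M$. Since $\mathsf h(7/8)<0.38<\frac34\log2$, we get $\bar p<7/8$.

**Part (b).** Write $\mathcal R=\mathrm{Rad}_n(K)$, so that $\Delta=cL\mathcal R$. Take $n$ vectors attaining the supremum that defines $\mathcal R$. Repeat each eight times to obtain $g_1,\dots,g_m$, where $m=8n$. For $v\in\{\pm1\}^m$, define

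$$W_v(x)=\frac1m\sum_{t=1}^mv_t\langle g_t,x-x^\star\rangle,\qquad Z_v=\max_{x\in K}W_v(x)\ge0.$$

Let $P_v$ be the equal mixture of three distributions: $P$, the point mass at $L\operatorname{dist}(\cdot,K)$, and the uniform distribution on the losses $-Lv_t\langle g_t,\cdot-x^\star\rangle$. All these losses are convex and $L$-Lipschitz, and

$$3f_v=f+L\operatorname{dist}(\cdot,K)-LW_v .$$

Since $W_v$ is $1$-Lipschitz, replacing $x\notin K$ by a nearest point of $K$ does not increase $f_v$. So we may assume $\hat x\in K$. Comparing with $x^\star$ and with the maximizer of $W_v$ on $K$, respectively,

$$3\mathcal E_{f_v}\ge\mathcal E_f-LZ_v,\qquad3\mathcal E_{f_v}(\hat x)\ge LU-\Delta,\quad\text{where }U=Z_v-W_v(\hat x). \tag{15}$$

Draw $v$ uniformly and let $z=\mathbb EZ_v$. Subadditivity gives $z\le\mathcal R$. A sum of eight signs has expected absolute value at least $2$, so Jensen's inequality gives $z\ge\mathcal R/4$.

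Reveal to the mechanism the indices $t$ that were sampled. There are at most $n$ of them, they are independent of $v$, and the other signs remain uniform given the sample. Hence $\mathbb EW_v(\hat x)\le n\mathcal R/m\le z/2$, and so $\mathbb EU\ge z/2$.

By the Efron–Stein inequality, $\operatorname{Var}Z_v\le\operatorname{diam}(K)^2/m\le\mathcal R^2\le16z^2$. Since $0\le U\le Z_v+Z_{-v}$, we get $\mathbb EU^2\le68z^2$. The Paley–Zygmund inequality gives $\Pr(U\ge z/4)\ge1/1088$. Markov's inequality gives $\Pr(Z_v>2200z)\le1/2200$.

So there is a $v$ with $Z_v\le2200\mathcal R$ for which $U\ge\mathcal R/16$ with probability at least $1/2200$. For this $v$, the first inequality in (15) gives (13). For $c\le1/64$, the second gives $\mathcal E_{f_v}(\hat x)\ge\Delta$ on that event. $\square$
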